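\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{rmk}{Remark on the time scale}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Passivity-based PI control with communication delays \\ and a periodic proportional gain: \\ High-gain decay rates up to $\pi/h$ and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order passive plant is regulated by a PI controller through a scattering channel with known, constant round-trip delay $h$. With constant gains, the best exponential decay rate tends to $2.3994/h$ as the gains and the channel impedance $d$ grow. We ask how far this limit moves when the proportional gain is periodic and positive, a change that preserves passivity and adds no state. In the limit $d\to\infty$, a gain of period $h$ gives no improvement. A fixed waveform run at high frequency raises the least upper bound to exactly $\pi/h$, and the extremal is given by the elliptic modular function. A gain of period $3h$, lying between $d/10$ and $3d$, removes the limit altogether: it can be chosen so that, for large $d$, the energy of every solution drops by any prescribed factor within nine round trips. Exact finite-time convergence remains impossible for Lipschitz gains.
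\end{abstract}

\section{Introduction}

A passive controller keeps a passive plant stable however its gains are chosen. Communication delays destroy this guarantee, and the scattering transformation restores it by making the channel behave as a lossless line of impedance $d$ \citep{anderson1989,niemeyer1991}. The argument gives no information on the speed of convergence.

That question was taken up by \citet{castanos2015} for a first-order plant and a PI controller. By assigning a triple characteristic root and letting $d\to\infty$, they arrived at the plant-independent limit
\begin{equation}\label{eq:eta}
 \sigma_{\sup}=\frac{\eta_{\sup}}{h}\;,\qquad \eta_{\sup}\tanh\frac{\eta_{\sup}}{2}=2\;,\qquad \eta_{\sup}\approx 2.3994\;,
\end{equation}
on the decay rate, where $h$ is the round-trip delay. It is approached with $d\approx0.8336\,k_p$. The dominance of roots of maximal multiplicity has since been proved for a general class of single-delay equations \citep{boussaada2021}, and PI tunings of this kind continue to be studied \citep{gulgonul2026}. In all these works the gains are constant.

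However, neither passivity nor set-point regulation requires $k_p$ to be constant, and periodic gains are known to help in other settings. Fast modulation is the basis of vibrational control \citep{meerkov1980,lehman1994}. Act-and-wait and related periodic feedbacks give finite-time convergence under delay \citep{insperger2006,zhou2022}, but they are not constrained to be passive. Closest in spirit is the work of \citet{ghisi2016}, who obtain every decay rate for $\ddot u+2\delta(t)\dot u+Au=0$ with a periodic $\delta\ge0$. Their damping acts on the whole velocity and, in infinite dimensions, their period grows with the rate. Here the damping acts at one end of the channel only, and the period will stay fixed.

This paper treats three kinds of modulation. We keep the plant, the channel and the constant integral gain of \citet{castanos2015}, assume that $h$ is known, and work in the regime $d\to\infty$ in which \eqref{eq:eta} arises. For gains of period $h$ the least upper bound on the rate is still $\eta_{\sup}/h$ (Proposition~\ref{prop:h}). For a fixed waveform whose frequency tends to infinity, with a fixed phase lag over one round trip, it is $\pi/h$ (Theorem~\ref{thm:pi}). For gains of period $3h$ there is no bound, even when $k_p/d$ is confined to $[1/10,3]$ (Theorem~\ref{thm:main}). Thus the arbitrary decay rates of delay-free PI control are recovered without giving up passivity.

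Our analysis rests on the fact that a rapidly varying $k_p$ divides the channel into thin time slots, in which the travelling wave can be kept or absorbed separately. After averaging, the channel serves as a memory for the controller. The tools are classical: averaging, an operator identity from collectively compact approximation \citep{anselone1971}, and the theorem of \citet{hurwitz1904} and \citet{nehari1947} on the modular function. Omitted-value theorems of this type have been used before in simultaneous stabilization \citep{blondel1994}.

Section~\ref{sec:problem} describes the loop, proves two obstructions valid for every periodic gain, and derives the averaged loop. Section~\ref{sec:mod} treats the three modulations and ends with a design procedure. Section~\ref{sec:conc} discusses the scope of the results.

\section{Problem statement}\label{sec:problem}

Consider the plant and the controller
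\begin{align*}
 \dot x&=-ax+b\mu_1\;, & \upsilon_1&=x\;,\\
 \dot\xi&=\upsilon_0-y^\star\;, & \mu_0&=-k_p(t)(\upsilon_0-y^\star)-k_i\xi\;,
\end{align*}
with $a\ge0$ and $b,k_i,k_p(t)>0$. They exchange the waves $s_m^\pm=\mu_m\pm d\upsilon_m$, $m=0,1$, according to
\[
 s_1^+(t)=s_0^+(t-h_1)\;,\qquad s_0^-(t)=s_1^-(t-h_2)\;,
\]
where $d,h_1,h_2>0$ and $h=h_1+h_2$. The equilibrium with $x=y^\star$ does not depend on $k_p(t)$, so we may take $y^\star=0$. Put
\[
 u=s_0^+\;,\quad v=s_0^-\;,\quad z=-k_i\xi\;,\quad r=\frac{k_p-d}{k_p+d}\;,\quad \kappa=\frac{k_i}{2d}\;.
\]
The closed loop becomes
\begin{subequations}\label{eq:loop}
\begin{align}
 u&=rv+(1-r)z\;, & \dot z&=\kappa(v-u)\;,\label{eq:ctrl}\\
 v(t+h_2)&=u(t-h_1)-2dx(t)\;, & \dot x&=-(a+bd)x+bu(t-h_1)\;.\label{eq:plant}
\end{align}
\end{subequations}
Its state at time $t$ consists of $x(t)$, $z(t)$, $u|_{[t-h_1,t]}$ and $v|_{[t,t+h_2]}$. Every state generates a unique solution by the method of steps, and complex solutions are allowed. The squared norm of the state is the energy
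\[
 V=\frac{|z|^2}{\kappa}+V_c\;,\qquad V_c(t)=\frac{2d}{b}|x(t)|^2+\int_{t-h_1}^t|u|^2+\int_t^{t+h_2}|v|^2\;.
\]
Differentiation gives
\begin{equation}\label{eq:passive}
 \dot V_c\le|u|^2-|v|^2\;,\qquad \dot V\le-(1-r^2)|v-z|^2\;,
\end{equation}
where the first inequality uses \eqref{eq:plant} only. Hence the loop is stable for every delay and every positive $k_p(t)$.

\begin{definition}
A \emph{schedule} is a pair $(r,\kappa)$, where $r:\mathbb R\to(-1,1)$ is periodic and Lipschitz, and $\kappa>0$. For each $d$ it defines the gains
\begin{equation}\label{eq:gains}
 k_p(t)=d\,\frac{1+r(t)}{1-r(t)}\;,\qquad k_i=2d\kappa\;.
\end{equation}
The \emph{decay rate} $\sigma_d(r,\kappa)$ is the supremum of the $\sigma$ for which there is a $C$ with $V(t)\le Ce^{-2\sigma(t-t_0)}V(t_0)$ for all $t\ge t_0$ and all solutions.
\end{definition}

Our problem is to find how large $\sigma_d(r,\kappa)$ can be as $d\to\infty$.

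\begin{rmk}
Measuring time in units of $h$ replaces $(a,b,\kappa,\sigma)$ by $(ah,bh,\kappa h,\sigma h)$. We set $h=1$ in the rest of this section, in the lemmas and in all proofs.
\end{rmk}

\subsection{Obstructions common to all schedules}

Write $r^{[l]}(t)=r(t)r(t-1)\cdots r(t-l+1)$, with $r^{[0]}=1$. Part (i) below is the periodic form of the usual condition on the difference operator of a neutral system.

\begin{proposition}\label{prop:obs}
Consider the loop \eqref{eq:loop} with any schedule and any $d>0$.
\begin{enumerate}
\item[(i)] If $\sigma_d(r,\kappa)>\sigma>0$, then $\|r^{[l]}\|_\infty<e^{-\sigma l}$ for some $l\ge1$.
\item[(ii)] For every $T>0$, some solution starting at time $0$ has $V(T)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $t_0$, $l$ and a function $\varphi$ of unit norm in $L^2(t_0,t_0+h_2)$. Start at $t_0$ with $v=e^{jnt}\varphi$ and the other components zero. These states tend weakly to zero as $n\to\infty$, so $x$ and $z$ tend to zero pointwise and boundedly. By \eqref{eq:loop}, $v(t+1)=r(t)v(t)+o(1)$ in $L^2$ on bounded intervals. For $\sigma<\sigma'<\sigma_d(r,\kappa)$ we obtain
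\[
 \|r^{[l]}(\cdot+l-1)\varphi\|^2\le\limsup_{n\to\infty} V(t_0+l)\le Ce^{-2\sigma'l}\;.
\]
Since $t_0$ and $\varphi$ are arbitrary, the claim holds for large $l$.

(ii) Take an integer $n\ge T$. By successive shrinking, choose $\mathcal I=[t_1,t_2]\subset(0,h_2)$ such that, on each $\mathcal I+m$ with $0\le m\le n$, the function $r$ vanishes identically or nowhere. Start with $v=\varphi$ supported in $\mathcal I$ and the other components zero. Some $\varphi\ne0$ satisfies the finitely many linear conditions $z(t_1+m)=x(t_1+m+h_1)=0$, $0\le m\le n$.

Suppose that $v=0$ on $\mathcal I+m+1$. Then \eqref{eq:plant} gives $\dot x=(bd-a)x$ on $\mathcal I+m+h_1$. So $x=0$ there, and $u=0$ on $\mathcal I+m$. On the latter interval \eqref{eq:ctrl} gives $z=0$ if $r\equiv0$, and $\dot z=-\kappa(1-r)z/r$ otherwise. In both cases $z=0$, and hence $v=0$ on $\mathcal I+m$. As $\varphi\neq0$, it follows that $v$ does not vanish identically on $\mathcal I+n$. Thus $V(T)\ge V(n)>0$.
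\end{proof}

\subsection{The averaged loop}

Let $S$ be the unit delay, let $\Gamma$ be the filter
\[
 \Gamma(s)=\frac{2bd}{s+a+bd}-1\;,
\]
and put $P=\Gamma S$. For a solution starting at $t_0$, with signals extended by zero to $t<t_0$, equation \eqref{eq:plant} reads $v=f-Pu$. The \emph{free response} $f$ is the wave that would arrive if $u$ were zero after $t_0$. It equals $v$ on $[t_0,t_0+1]$ and is a multiple of $e^{-(a+bd)t}$ afterwards. By \eqref{eq:passive}, $\|f\|_{L^2}^2\le V(t_0)$. Eliminating $v$ gives
\begin{equation}\label{eq:op}
 u=(I+rP)^{-1}\big((1-r)z+rf\big)\;,\qquad \dot z+Mz=g\;,
\end{equation}
where
\[
 M=\kappa(I+P)(I+rP)^{-1}(1-r)\;,\qquad g=\kappa f-\kappa(I+P)(I+rP)^{-1}rf\;.
\]

We use schedules $r=r_N$ of the form $r_N(t)=R(t,Nt)$, where $N$ is a positive integer and $R(t,\theta)$ is Lipschitz and $1$-periodic in $\theta$. There are three cases, with period $\tau$:
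\begin{enumerate}
\item[(a)] $R=r(t)$ with $r$ $1$-periodic, and $\tau=1$;
\item[(b)] $R=\varrho(\theta+\alpha t)$ with $0\le\alpha<1$, and $\tau=1/(N+\alpha)$;
\item[(c)] $R$ is $3$-periodic in $t$, and $\tau=3$.
\end{enumerate}
Since $N$ is an integer, $r_N^{[l]}(t)=R^{[l]}(t,Nt)$, where $R^{[l]}(t,\theta)=\prod_{m=0}^{l-1}R(t-m,\theta)$. Define
\[
 \rho_l(t)=\int_0^1R^{[l]}(t,\theta)\,\mathrm d\theta\;,\qquad
 \bar M=\kappa(I+S)\sum_{l\ge0}(-1)^l(\rho_l-\rho_{l+1})S^l\;.
\]
The \emph{averaged loop} is $\dot z+\bar Mz=0$.

Fix $\sigma>0$ and suppose that
\begin{equation}\label{eq:H}
 \|R^{[L]}\|_\infty<e^{-\sigma L}\quad\text{for some }L\ge1\;.
\end{equation}
We compare $M$ with $\bar M$ on two kinds of spaces. The space $L^2_\sigma$ consists of signals vanishing for $t<0$, with norm $\|e^{\sigma t}y\|_{L^2}$. For $\re s\ge-\sigma$, the space $Y_s$ consists of signals for which $e^{-st}y$ is $\tau$-periodic, normed by the root mean square of $e^{-st}y$.

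Let $X$ be any of these spaces. A transfer function acts on $X$ with norm at most its supremum over $\re s\ge-\sigma$. Put $\lambda=\sigma+1$, let $J$ be the filter $1/(s+\lambda)$, and give $X^1=JX$ the norm $\|y\|+\|\dot y\|$.

\begin{lemma}\label{lem:avg}
Assume \eqref{eq:H}. There is a constant $C$, depending only on $R$, $\kappa$ and $\sigma$, such that for every $N$, all $d\ge d_0(N)$ and every $X$,
\[
 \|(I+r_NP)^{-1}\|+\|M\|+\|\bar M\|\le C\;,\qquad \|J(M-\bar M)J\|\le C/N\;.
\]
Only the threshold $d_0(N)$ depends on the plant.
\end{lemma}

\begin{proof}
The norms $\|R^{[l]}\|_\infty$ are submultiplicative. Together with the product rule, this gives a $\beta<1$ such that
\begin{equation}\label{eq:geo}
 \|R^{[l]}\|_\infty+\Lip R^{[l]}\le C\beta^le^{-\sigma l}\qquad(l\ge0)\;.
\end{equation}
Since $\|S\|\le e^\sigma$, the operator $\bar M$ is bounded.

First fix $N$ and let $d\to\infty$. Uniformly in $X$,
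\[
 \|\Gamma\|\le\frac{a+bd+\sigma}{a+bd-\sigma}\;,\quad
 \|\Gamma r-r\Gamma\|\le\frac{2bd\,\Lip r}{(a+bd-\sigma)^2}\;,\quad
 \|(\Gamma-I)y\|\le\frac{2\|\dot y+ay\|}{a+bd-\sigma}\;.
\]
The middle estimate follows from the impulse response $2bd\,e^{-(a+bd)t}$ of $\Gamma+I$. The first two estimates give $\|(rP)^l\|\le e^{\sigma l}\|R^{[l]}\|_\infty+o(1)$ for $l\le L$. Summing the Neumann series in blocks of length $L$, we find that $(I+rP)^{-1}$ and $M$ have bounds independent of $N$ once $d$ is large.

By \eqref{eq:geo}, the operator
\[
 U=(I+rS)^{-1}(1-r)=\sum_{l\ge0}(-1)^l(r^{[l]}-r^{[l+1]})S^l
\]
is bounded on $X^1$. With $M_\infty=\kappa(I+S)U$, the resolvent identity gives
\[
 M-M_\infty=\kappa\big[I-(I+P)(I+rP)^{-1}r\big](\Gamma-I)SU\;.
\]
The third estimate now shows that $\|(M-M_\infty)J\|\le1/N$ for large $d$.

It remains to compare $M_\infty$ with $\bar M$. Let $Q_l(t,\theta)$ be the primitive in $\theta$ of $R^{[l]}-\rho_l$ that has zero mean, and put $c_l(t)=Q_l(t,Nt)/N$. In all three cases $c_l$ is $\tau$-periodic, and
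\[
 \dot c_l=r^{[l]}-\rho_l+e_l\;,\qquad \|c_l\|_\infty+\|e_l\|_\infty\le C\beta^le^{-\sigma l}/N\;,
\]
where $e_l$ comes from the dependence of $Q_l$ on its first argument. For $y\in X^1$,
\[
 J(r^{[l]}-\rho_l)y=(I-\lambda J)c_ly-J(c_l\dot y+e_ly)\;,
\]
which has norm at most $C\beta^le^{-\sigma l}\|y\|_{X^1}/N$. Apply this to each term of $M_\infty-\bar M$, using $JS=SJ$, and sum over $l$.
\end{proof}

Put $K=J(\lambda-M)$ and $\bar K=J(\lambda-\bar M)$. On $X^1$, the equation $\dot z+Mz=g$ is equivalent to $(I-K)z=Jg$. By Lemma~\ref{lem:avg}, both $(\bar K-K)K$ and $(\bar K-K)\bar K$ have norm $O(1/N)$. The identity
\[
 \big(I+(I-\bar K)^{-1}K\big)(I-K)=I+(I-\bar K)^{-1}(\bar K-K)K\;,
\]
and the same identity with $K$ and $\bar K$ exchanged, therefore give the following rule.
\begin{enumerate}
\item[$(\ast)$] If one of $I-K$ and $I-\bar K$ has an inverse of norm at most $B$ then, for $N\ge N_0(B)$ and $d\ge d_0(N)$, the other has a left inverse of norm at most $2(1+CB)$. On $L^2_\sigma$ this left inverse is causal if the given inverse is.
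\end{enumerate}

In cases (a) and (b), let $\bar\rho_l$ be the time average of $\rho_l$ and define
\begin{equation}\label{eq:Phi}
 G(w)=\kappa(1+w)\sum_{l\ge0}(\bar\rho_l-\bar\rho_{l+1})(-w)^l\;,\qquad \Phi(w)=we^{-G(w)}\;.
\end{equation}
By \eqref{eq:geo}, both are holomorphic near the disc $|w|\le e^\sigma$. Note that $\Phi(w)=1$ if and only if $w=e^{-s}$ for a root of $s+G(e^{-s})=0$, namely $s=-G(w)$. This equation takes the place of the characteristic quasipolynomial.

\begin{proposition}\label{prop:char}
Assume \eqref{eq:H}. The following hold for all large $N$ and all $d\ge d_0(N)$.
\begin{enumerate}
\item[(i)] In cases (a) and (b), if $\Phi$ takes the value $1$ in $|w|<e^\sigma$, then $\sigma_d(r_N,\kappa)<\sigma$.
\item[(ii)] In case (b), if $\Phi\ne1$ on $|w|\le e^\sigma$, then $\sigma_d(r_N,\kappa)\ge\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $s_0$ be a root of $s+G(e^{-s})$ with $\re s_0>-\sigma$. Take a closed disc $\Delta\subset\{\re s>-\sigma\}$, centred at $s_0$, in which $\Phi(e^{-s})=1$ only at $s_0$. Multiplication by $e^{-st}$ identifies $Y_s$ with $Y_0$. Under this identification $K$ and $\bar K$ are compact and holomorphic in $s$.

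We claim that $I-\bar K$ has a nontrivial kernel on $Y_{s_0}$, and an inverse that is bounded uniformly in $s\in\partial\Delta$ and large $N$. In case (a), $S=e^{-s}$ on $Y_s$, so $\bar M$ is multiplication by a $1$-periodic function of mean $G(e^{-s})$. The scalar equation $\dot z+\bar Mz=0$ then has a nonzero solution in $Y_s$ exactly when $\Phi(e^{-s})=1$. The claim follows from the Fredholm alternative, since $\bar K$ does not depend on $N$. In case (b) the $\rho_l$ are constant, and $I-\bar K$ is the transfer function
\begin{equation}\label{eq:symbol}
 \frac{s+G(e^{-s})}{s+\lambda}\;.
\end{equation}
On $Y_s$ it is diagonal, and its entries are the values of \eqref{eq:symbol} at $s+2\pi jn/\tau$, $n\in\mathbb Z$. The entry with $n=0$ vanishes at $s_0$ and nowhere on $\partial\Delta$. The others are $1+O(1/N)$. This proves the claim.

Suppose that $I-K$ is injective for all $s\in\Delta$. Then $(I-K)^{-1}$ is holomorphic on $\Delta$. By $(\ast)$ it has a bound on $\partial\Delta$ independent of $N$ and $d$, and by the maximum principle the same bound holds at $s_0$. A second use of $(\ast)$ makes $I-\bar K$ injective on $Y_{s_0}$ for large $N$, a contradiction.

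Hence $\dot z+Mz=0$ has a nonzero solution in some $Y_s$ with $s\in\Delta$. Put $u=(I+rP)^{-1}(1-r)z$ and $v=-Pu$, and define $x$ by \eqref{eq:plant}. This gives a nonzero solution of \eqref{eq:loop} with $V(t+\tau)=e^{2\tau\re s}V(t)$. Therefore $\sigma_d\le-\re s<\sigma$.

(ii) The function \eqref{eq:symbol} has no zero in $\re s\ge-\sigma$ and tends to $1$ at infinity there. So $I-\bar K$ has a bounded causal inverse on $L^2_\sigma$, and by $(\ast)$ the operator $I-K$ has a bounded causal left inverse. A solution starting at time $0$ satisfies
\[
 (I-K)z=z(0)e^{-\lambda t}+Jg\;,
\]
and the right-hand side has norm $O(V(0)^{1/2})$ in $L^2_\sigma$. By causality the same bound holds for every truncation of $z$, and hence for $z$. By \eqref{eq:op} and \eqref{eq:plant} it holds for $u$, $v$ and $x$ too. Thus $\int_0^\infty e^{2\sigma t}V\,\mathrm dt=O(V(0))$. Since $V$ is nonincreasing, $V(t)=O(e^{-2\sigma t}V(0))$. Periodicity and monotonicity extend this to every initial time.
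\end{proof}

\section{Modulation of the proportional gain}\label{sec:mod}

\subsection{No improvement with the period of the round trip}

When the gain has period $h$, each part of the wave meets the same gain on every return. The limit \eqref{eq:eta} then survives.

\begin{proposition}\label{prop:h}
Consider the loop \eqref{eq:loop} with a schedule of period $h$.
\begin{enumerate}
\item[(i)] We have $\limsup_{d\to\infty}\sigma_d(r,\kappa)\le\eta_{\sup}/h$.
\item[(ii)] For the constant schedule $r=e^{-\eta_{\sup}}$, $\kappa h=(\eta_{\sup}-2)/(1-r)$, we have $\sigma_d(r,\kappa)\to\eta_{\sup}/h$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

The schedule in (ii) has $d/k_p\approx0.8336$. It is the limiting tuning of \citet{castanos2015}.

\begin{proof}
(i) Suppose that the upper limit exceeds some $\sigma>\eta_{\sup}$, so that $\sigma\tanh(\sigma/2)>2$. Here $r^{[l]}=r^l$, and Proposition~\ref{prop:obs}(i) gives $\|r\|_\infty<e^{-\sigma}$. Hence \eqref{eq:H} holds and
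\[
 G(w)=\kappa\int_0^1(1-r(t))\,\frac{1+w}{1+r(t)w}\,\mathrm dt\;.
\]
We follow the zeros of $F_\vartheta(p)=p-\vartheta G(e^p)$ in the half-strip $\re p<\sigma$, $|\im p|<\pi$, as $\vartheta$ goes from $0$ to $1$. They remain in a bounded set, and $F_0$ has one. No zero lies on the horizontal edges, where $G(e^p)$ is real.

Let $p=\sigma+j\omega$ with $0<\omega<\pi$, and let $w=e^p$. Since $|rw|<1$, we have $\arg(1+rw)\le\omega/2=\arg(1+e^{j\omega})$. The number $(1+w)/(1+rw)$ lies in the upper half-plane, and its argument is therefore at least that of
\[
 \frac{1+w}{1+e^{j\omega}}=\frac{e^\sigma+1}{2}+j\,\frac{e^\sigma-1}{2}\tan\frac\omega2\;.
\]
The tangent of the latter argument is $\tanh(\sigma/2)\tan(\omega/2)>\omega/\sigma$. Integrating over $t$ gives $\arg p<\arg G(w)<\pi$, so $F_\vartheta(p)\ne0$. The case $\omega<0$ follows by conjugation.

The only possible crossing is thus at $p=\sigma$, with $w=e^\sigma$ and $\vartheta=\sigma/G(w)$. There the integrand is positive and
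\[
 w\frac{\partial}{\partial w}\ln\frac{1+w}{1+rw}=\frac{w}{1+w}-\frac{rw}{1+rw}\ge\frac12\tanh\frac\sigma2>\frac1\sigma\;.
\]
Hence $F_\vartheta'(\sigma)=1-\sigma wG'(w)/G(w)<0$. The crossing zero is simple and moves with velocity $G(w)/F_\vartheta'(\sigma)<0$, so it enters the half-strip. No zero ever leaves, and $F_1$ has a zero $p$ inside. Then $\Phi(e^p)=1$, and Proposition~\ref{prop:char}(i) gives $\sigma_d<\sigma$ for all large $d$, a contradiction.

(ii) A constant schedule belongs to case (b). Put $p=s+\eta_{\sup}$. Since $(\eta_{\sup}-2)e^{\eta_{\sup}}=\eta_{\sup}+2$,
\[
 (1+re^{-s})\big(s+G(e^{-s})\big)=(p-2)+(p+2)e^{-p}\;.
\]
The zeros satisfy $\tanh(p/2)=p/2$. They are purely imaginary, by the classical fact that $\tan y=y$ has only real solutions. Proposition~\ref{prop:char}(ii) therefore applies to every positive $\sigma<\eta_{\sup}$.
\end{proof}

\subsection{Least upper bound under fast dither}

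Let $\varrho:\mathbb R\to(-1,1)$ be a $1$-periodic Lipschitz waveform, and put
\begin{equation}\label{eq:dither}
 r_N(t)=\varrho\big((N+\alpha)t/h\big)\;,\qquad 0\le\alpha<1\;.
\end{equation}
The number $\alpha$ is the phase lag of the dither, in cycles, over one round trip. Whatever the waveform, the function $\Phi$ in \eqref{eq:Phi} vanishes only at the origin and satisfies $\Phi(-1)=-1$. Fast decay requires it to omit the value $1$ on a large disc. This leads to the elliptic modular function
\[
 \Lambda(q)=16q\prod_{n\ge1}\left(\frac{1+q^{2n}}{1+q^{2n-1}}\right)^8\;,\qquad|q|<1\;.
\]
We use three classical facts \citep{hurwitz1904,nehari1947,nehari1952}.
\begin{enumerate}
\item[(M1)] $\Lambda$ is holomorphic in the unit disc, omits the value $1$, and vanishes exactly at the origin.
\item[(M2)] Every function with these three properties equals $\Lambda\circ\phi$ for a holomorphic $\phi$ with $|\phi(q)|\le|q|$.
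\item[(M3)] $\Lambda(-e^{-\pi})=-1$, and $\Lambda(q)\ne-1$ for $|q|<e^{-\pi}$.
\end{enumerate}
The last statement holds because $\Lambda(e^{j\pi p})=-1$ only at points $p$ of the $\mathrm{SL}_2(\mathbb Z)$-orbit of $j$, and these have $\im p\le1$.

\begin{theorem}\label{thm:pi}
Consider the loop \eqref{eq:loop} with the dither \eqref{eq:dither}.
\begin{enumerate}
\item[(i)] For every fixed $\varrho$, $\kappa$ and $\alpha$,
\[
 \limsup_{N\to\infty}\,\limsup_{d\to\infty}\,\sigma_d(r_N,\kappa)\le\frac{\pi}{h}\;.
\]
\item[(ii)] Let $\alpha$ be irrational and $0<\sigma<\pi/h$. There are $\varrho$ and $\kappa$, independent of the plant, such that $\sigma_d(r_N,\kappa)\ge\sigma$ for all large $N$ and all $d\ge d_0(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the left-hand side exceeds some $\sigma>\pi$. Since $\|r_N^{[l]}\|_\infty=\|R^{[l]}\|_\infty$ for every $N$, Proposition~\ref{prop:obs}(i) gives \eqref{eq:H}. By Proposition~\ref{prop:char}(i), $\Phi$ omits $1$ in $|w|<e^\sigma$. So (M2) gives $\Phi(e^\sigma q)=\Lambda(\phi(q))$. At $q=-e^{-\sigma}$ this shows that $\Lambda$ takes the value $-1$ at a point of modulus at most $e^{-\sigma}$, contrary to (M3).

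(ii) We first identify the extremal function. The product formula gives
\[
 \Lambda(-q)=-16q\prod_{4\nmid m}(1-q^m)^{-8}=-16q\exp\sum_{n\ge1}\frac{\nu(n)}{n}q^n\;,\qquad \nu(n)=8\sum_{m\mid n,\ 4\nmid m}m\;.
\]
Put $\gamma_n=\nu(n)e^{-\pi n}/n>0$. By (M3), $16e^{-\pi}\exp\sum_n\gamma_n=1$. Hence
\[
 \Lambda(e^{-\pi}w)=w\exp\Big(-\sum_{n\ge1}\gamma_n\big(1-(-w)^n\big)\Big)\;,\qquad|w|<e^\pi\;.
\]
Let $G_L$ be the sum in the exponent, truncated at $n=L$. By (M1) and uniform convergence, we can fix $L$ so that $we^{-G_L(w)}\ne1$ on $|w|\le e^\sigma$. Define
\[
 \kappa=\sum_{n\le L}n\gamma_n\;,\qquad \hat\rho_l=\frac1\kappa\sum_{l<n\le L}(n-l)\gamma_n\;.
\]
Then $\hat\rho_0=1$, and substituting $\hat\rho_l$ for $\bar\rho_l$ in \eqref{eq:Phi} gives exactly $G_L$. It remains to realize these numbers, approximately, as the correlations
\[
 \bar\rho_l=\int_0^1\varrho(\theta)\varrho(\theta-\alpha)\cdots\varrho(\theta-(l-1)\alpha)\,\mathrm d\theta\;.
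\]

We use a Rokhlin tower. Given $\delta\in(0,1)$, take an arc of $\mathbb R/\mathbb Z$ so short that every return to it, under rotation by $\alpha$, takes more than $L!/\delta$ steps. The return time is a bounded step function, and the orbit segments between returns fill the circle. Cut these segments into blocks of length $L!$ and discard the remainders. The first points of the blocks form a finite union of arcs $A$. The sets $A+k\alpha$, $0\le k<L!$, are disjoint and have total measure $L!\,|A|\ge1-\delta$.

Split $A$ into finite unions of arcs $A_1,\dots,A_L$ with $|A_n|=n\gamma_n|A|/\kappa$. Let $E$ be the union of the sets $A_n+k\alpha$ with $0\le k<L!$ and $n\nmid k$. A point of $A_n+k\alpha$ and its $l-1$ predecessors all lie in $E$ exactly when the remainder of $k$ modulo $n$ is at least $l$. Therefore the indicator $1_E$ has correlations $L!\,|A|\,\hat\rho_l$ for $l\ge1$, and its $L$-fold product vanishes identically.

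Choose a Lipschitz $\varrho$ with $0\le\varrho\le(1-\delta)1_E$ and $\int(1_E-\varrho)\le2\delta$. Then $R^{[L]}\equiv0$, so \eqref{eq:H} holds and $G$ is a polynomial of degree at most $L$. Its coefficients tend to those of $G_L$ as $\delta\to0$. For small $\delta$ we thus have $\Phi\ne1$ on $|w|\le e^\sigma$, and Proposition~\ref{prop:char}(ii) applies.
\end{proof}

\begin{remark}
These waveforms approximate a switch between $k_p=d$, which absorbs the incoming wave, and $k_p=\infty$, which reflects it. A time slot of type $n$ is emptied once every $n$ round trips, and its share of the time is proportional to $\nu(n)e^{-\pi n}$. By Jacobi's theorem, $\nu(n)$ is the number of representations of $n$ as a sum of four squares. As $L\to\infty$, the normalized integral gain $\kappa h$ tends to $\sum_n\nu(n)e^{-\pi n}\approx0.3932$.
\end{remark}

\subsection{Recovering arbitrary decay rates}

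The bound $\pi/h$ relies on the averaged loop being time invariant. We now give the dither a slowly varying amplitude. If no slot has $r\ne0$ on two consecutive round trips, then $R^{[2]}\equiv0$. With $\rho=\rho_1$, the operator $\bar M$ reduces to
\[
 M_\rho z=\kappa(I+S)\bar u\;,\qquad \bar u=(1-\rho)z-\rho Sz\;.
\]
Let $\rho^*$ be the $3$-periodic function given, for $0\le t<1$ and $y=\kappa(1-t)$, by
\begin{equation}\label{eq:env}
 \rho^*(t)=0\;,\qquad \rho^*(1+t)=-\frac{y}{1-y}\;,\qquad \rho^*(2+t)=\frac{y}{1+y}\;.
\end{equation}
For the right integral gain, this amplitude brings the averaged loop to rest in finite time.

\begin{lemma}\label{lem:dead}
Let $\kappa=\ln(4/3)$. If $z$ is locally absolutely continuous on $[0,\infty)$ and $\dot z+M_{\rho^*}z=0$ for $t>1$, then $z(t)=0$ for $t\ge6$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ write $z_m(t)=z(m+t)$ and $\bar u_m(t)=\bar u(m+t)$. Then
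\[
 \bar u_0=z_0\;,\quad(1-y)\bar u_1=z_1+yz_0\;,\quad(1+y)\bar u_2=z_2-yz_1\;,\quad\bar u_3=z_3\;,
\]
and $\dot z_m=-\kappa(\bar u_m+\bar u_{m-1})$ for $m\ge1$. Since $\dot y=-\kappa$,
\begin{align*}
 \frac{\mathrm d}{\mathrm dt}\big[(1-y)z_1\big]&=-\kappa z_0\;,\\
 \frac{\mathrm d}{\mathrm dt}\big[(1+y)\bar u_2\big]&=-\kappa\bar u_2-\kappa\big[(1-y)\bar u_1-z_1-yz_0\big]=-\kappa\bar u_2\;.
\end{align*}
The first identity gives $z(2)=(1-\kappa)z(1)-\kappa\int_0^1z_0$. The second says that $\bar u_2$ is a constant $c$. Evaluating $\bar u_2$ at $t=1$ and at $t=0$ gives $c=z(3)$ and
\begin{equation}\label{eq:c}
 (1+\kappa)c=z(2)-\kappa z(1)=(1-2\kappa)z_0(1)-\kappa\int_0^1z_0\;.
\end{equation}
Next, $\dot z_3=-\kappa(z_3+c)$ and $z_3(0)=c$, so $z_3=c\,(2e^{-\kappa t}-1)$. Because $e^{-\kappa}=3/4$,
\[
 z_3(1)=\frac c2\;,\qquad\kappa\int_0^1z_3=c\Big(\frac12-\kappa\Big)\;.
\]
Repeat the argument over the next period, with $z_3$ in place of $z_0$. The right-hand side of \eqref{eq:c} is now zero. Hence $z_6=\bar u_6=0$, and the solution stays at zero by uniqueness.
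\end{proof}

The next theorem carries this over to the actual loop.

\begin{theorem}\label{thm:main}
Let $\kappa=\ln(4/3)/h$ and $0<\varepsilon<1$. There is a schedule $(r,\kappa)$ of period $3h$, depending only on $\varepsilon$ and $h$, whose proportional gain \eqref{eq:gains} satisfies
\[
 \frac d{10}\le k_p(t)\le3d
\]
and which has the following property. For every plant with $a\ge0$ and $b>0$, and all sufficiently large $d$, every solution of \eqref{eq:loop} satisfies
\[
 V(9h)\le\varepsilon V(0)\;.
\]
In particular, $\sigma_d(r,\kappa)\ge\ln(1/\varepsilon)/(18h)$.
\end{theorem}

\begin{proof}
Given $\delta>0$, choose a $3$-periodic Lipschitz function $\rho$ that lies between $0$ and $\rho^*$, vanishes at the integers, and satisfies $\|\rho-\rho^*\|_{L^2(0,9)}\le\delta$. Choose a $1$-periodic Lipschitz function $\chi$ of mean one, with $0\le\chi\le2.02$ and $\chi=0$ on $[1/2,1]$. Define
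\begin{equation}\label{eq:R}
 R(t,\theta)=\begin{cases}0\;,&0\le t<1\;,\\ \rho(t)\chi(\theta)\;,&1\le t<2\;,\\ \rho(t)\chi(\theta+1/2)\;,&2\le t<3\;,\end{cases}
\end{equation}
extend it $3$-periodically in $t$, and put $r=r_N$. Then $R^{[2]}\equiv0$, so \eqref{eq:H} holds with $\sigma=1$, and $\bar M=M_\rho$. From $-\kappa/(1-\kappa)\le\rho\le\kappa/(1+\kappa)$ we get $-0.816\le r\le0.452$, which gives the bounds on $k_p$.

Let $V(0)=1$. Norms are those of $L^2(0,9)$ unless stated otherwise, and Lemma~\ref{lem:avg} applies to them by causality. We write $C_0$ for absolute constants. The symbol $o(1)$ refers to $d\to\infty$ with $\delta$ and $N$ fixed, uniformly over solutions.

On each interval $[m,m+1]$, the wave $v$ equals the free response from time $m$, so it has norm at most one there. Since $|z|^2\le\kappa$ and $\dot z=\kappa(1-r)(v-z)$,
\begin{equation}\label{eq:apriori}
 \|z\|_\infty+\|\dot z\|\le C_0\;.
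\end{equation}
Let $f_m$ be the free response from time $m$, for $m=0$ and $m=6$. After time $m+1$ it is an exponential of rate $a+bd$ and of norm at most one. The function $r$ is Lipschitz and vanishes on $[m,m+1]$. Hence
\begin{equation}\label{eq:free}
 \|rf_0\|+\|rf_6\|+\|f_0\|_{L^1(1,\infty)}=o(1)\;.
\end{equation}

We first show that $z$ is small on $[6,9]$. Let $z^*$ vanish for $t<0$ and solve
\[
 \dot z^*+M_{\rho^*}z^*=\kappa f_01_{[0,1]}\;,\qquad z^*(0)=z(0)\;.
\]
By Lemma~\ref{lem:dead}, $z^*=0$ for $t\ge6$. With $K^*=J(\lambda-M_{\rho^*})$, equation \eqref{eq:op} gives
\[
 (I-K^*)(z-z^*)=J(M_{\rho^*}-M_\rho)z+J(M_\rho-M)z+J\big(g-\kappa f_01_{[0,1]}\big)\;.
\]
The operator $I-K^*$ is fixed, and by Gronwall's inequality it has a bounded inverse on $L^2(0,9)$. The first term on the right has norm at most $C_0\delta$, by \eqref{eq:apriori}. The third is $o(1)$, by \eqref{eq:free}. For the second, let $\psi(t)=\min\{1,Nt\}$. Then $\psi z=Jy$ for some $y$ with $\|y\|\le C_0\sqrt N$, while $\|(1-\psi)z\|\le C_0/\sqrt N$. So Lemma~\ref{lem:avg} bounds this term by $C(\delta)/\sqrt N$. Altogether,
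\begin{equation}\label{eq:small}
 \epsilon_1:=\|z\|_{L^2(6,9)}\le C_0\delta+\frac{C(\delta)}{\sqrt N}+o(1)\;.
\end{equation}

We now bound the whole energy. Apply \eqref{eq:op} with $t_0=6$. On $L^2(6,9)$ we have $\|rP\|\le1$ and $(rP)^3=0$, so
\[
 \|u\|_{L^2(6,9)}\le6\epsilon_1+o(1)\;.
\]
The state of the plant and the channel at time $9$ is a sum of two parts. The response to $u|_{[6,9]}$ has energy at most $\|u\|_{L^2(6,9)}^2$, by \eqref{eq:passive}. The free motion from time $6$ has energy at most $e^{-2bd}$. Indeed, in that motion the plant has no input after time $7$, and the waves it emitted before time $8$ have left the channel. Finally, \eqref{eq:apriori} gives $|z(9)|^2\le\epsilon_1^2/3+2\epsilon_1\|\dot z\|\le C_0\epsilon_1$. Therefore
\[
 V(9)\le C_0\epsilon_1+o(1)\;.
\]
By \eqref{eq:small}, this is at most $\varepsilon$ if we choose first $\delta$, then $N$, and then $d$. The first two choices do not involve the plant. Periodicity gives $V(9m)\le\varepsilon^mV(0)$ for all $m\ge1$, and the bound on $\sigma_d$ follows from the monotonicity of $V$.
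\end{proof}

\begin{remark}
By Proposition~\ref{prop:obs}(ii), no schedule achieves $\varepsilon=0$, even if $9h$ is replaced by any other finite time. The fast decay also involves no transient growth of $V$, which is nonincreasing.
\end{remark}

The proof yields the following procedure for a desired rate $\sigma$.
\begin{enumerate}
\item[\textbf{(i)}] Set $\kappa=\ln(4/3)/h$ and $\varepsilon=e^{-18h\sigma}$.
\item[\textbf{(ii)}] Smooth the amplitude \eqref{eq:env} and dither it as in \eqref{eq:R}, with $r(t)=R(t/h,Nt/h)$, $\delta$ small and $N$ large. Only $h$ and $\sigma$ enter this step.
\item[\textbf{(iii)}] Take $d$ large and apply the gains \eqref{eq:gains}. The plant enters only through the required size of $d$.
\end{enumerate}

\section{Concluding Remarks}\label{sec:conc}

The high-gain limit $2.3994/h$ for PI control through a scattering channel is not imposed by passivity or by the order of the controller. It depends on how the proportional gain is timed against the round trip. It persists for gains of period $h$, becomes $\pi/h$ for a fixed waveform at high frequency, and disappears for gains of period $3h$.

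Two restrictions should be kept in mind. The upper bounds concern a fixed schedule or waveform as $d\to\infty$, and they say nothing about moderate impedances. The constructions use the exact value of $h$, and we have not estimated the frequency and impedance they require, so they establish what is possible and are not yet practical tuning rules. An error in $h$ may forfeit the improved rate. It cannot destabilize the loop, since \eqref{eq:passive} holds for every constant delay.

We do not know whether the period $2h$ already allows arbitrary rates, nor the shortest time that can replace $9h$ in Theorem~\ref{thm:main}.

\end{document}
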